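# Towards a Simple Analysis of Alternating Least-Squares for CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Truly alternating least-squares (TALS), due to Xu and Li, computes the top-$k$ subspaces of canonical correlation analysis (CCA) from inexact, warm-started regressions. We give a short proof of their main theorem, covering both the iteration count and the running time. The proof follows **one vector through half an iteration**. The warm start is an orthogonal projection and accelerated gradient descent acts linearly on the error, so the whole block update can be examined on a single combination of its columns. Triangle inequalities then give the contraction. No inverse of a perturbed matrix and no normalization factor has to be estimated. The argument also avoids a $\log k$ term that arises in the original proof but is absent from the original statement.

## 1 Introduction

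Given two views of the same samples, canonical correlation analysis [5] looks for the linear features on which they agree most. For data matrices $\mathbf X\in\mathbb R^{d_x\times n}$, $\mathbf Y\in\mathbb R^{d_y\times n}$ and regularizers $r_x,r_y>0$, put

$$\mathbf C_{xy}=\tfrac1n\mathbf X\mathbf Y^\top,\qquad \mathbf C_{xx}=\tfrac1n\mathbf X\mathbf X^\top+r_x\mathbf I,\qquad \mathbf C_{yy}=\tfrac1n\mathbf Y\mathbf Y^\top+r_y\mathbf I.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mathbf C=\mathbf C_{xx}^{-1/2}\mathbf C_{xy}\mathbf C_{yy}^{-1/2}$, padded with zeros. By Cauchy–Schwarz, $\sigma_1\le1$. If $\mathbf P$ and $\mathbf Q$ hold the top $k$ left and right singular vectors, the canonical subspaces are spanned by

$$\mathbf U=\mathbf C_{xx}^{-1/2}\mathbf P,\qquad \mathbf V=\mathbf C_{yy}^{-1/2}\mathbf Q.$$

The main theorem of Xu and Li [10, Theorem 1] says that TALS finds these subspaces at a global linear rate, and bounds its running time. Their proof composes the two updates of an iteration and expresses the tangent of the principal angle as the norm of a matrix quotient. It must then control a perturbed inverse containing two solver errors and the normalization between them. A separate Frobenius-norm calculation bounds the error of the warm start. This suggests a question:

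*Can the warm start, the solver and the contraction all be analyzed on a single vector?*

We show that they can. Fix a combination of the columns, and let $s$ be the length of the component of its exact update in the canonical subspace. If the current tangents are at most $\tau$, the warm start misses that update by at most $2\tau s$. The solver shrinks this error for every combination at once. Since $s$ cancels from the new tangent, what remains is one scalar inequality.

Section 2 reviews earlier analyses and identifies what we borrow. Section 3 states the algorithm and the theorem, and Section 4 discusses the scope of the argument. The complete proof is in the supplementary material below.

## 2 Related Work

Alternating least-squares for CCA appears in [3]. [9] analyzed an inexact version for $k=1$. [2] obtained linear convergence for general $k$ with blocks of size $2k$, using warm starts and a two-phase count of the inner steps. [10] coupled the updates, reduced the block size to $k$ and adapted the analysis of [2]. These last two proofs are the closest to ours. We keep their two-phase count. Our comparison vector for the warm start is the one-vector form of the comparison matrix in [10, Lemma 2].

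[4] analyzed the noisy power method by bounding, for each vector, the ratio of its components outside and inside the target subspace. Our contraction step uses this idea. However, [4, Lemma 2.3] assumes bounds on the norm of the noise matrix, so applying it to CCA still requires a separate matrix estimate for the warm start and the solver. In [2, 10] that estimate passes through the Frobenius norm and puts a factor $k$ inside a logarithm. The factor is retained in [2] and absorbed into the $O(\cdot)$ in [10].

Warm-started inexact subspace iteration is also studied in numerical linear algebra [12]. Viewing an inexact solve as a linear map on the error is standard there, for example in preconditioned inverse iteration [8]. Our contribution is to combine this view with the vector argument of [4], so that the noise is measured against the signal of the same vector and the matrix estimates become unnecessary.

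Later work [6, 11, 1] improves the dependence on the gap by adding momentum. It concerns different algorithms, governed by three-term recurrences.

## 3 Truly Alternating Least-Squares (TALS)

Write $\mathbf M=\mathbf C_{xx}^{-1}\mathbf C_{xy}$ and $\mathbf N=\mathbf C_{yy}^{-1}\mathbf C_{xy}^\top$. The matrix $\mathbf M\mathbf\Psi$ minimizes the ridge objective

$$l(\mathbf Z)=\tfrac1{2n}\|\mathbf X^\top\mathbf Z-\mathbf Y^\top\mathbf\Psi\|_F^2+\tfrac{r_x}2\|\mathbf Z\|_F^2,\qquad \nabla l(\mathbf Z)=\mathbf C_{xx}(\mathbf Z-\mathbf M\mathbf\Psi),$$

and $\mathbf N\mathbf\Phi$ minimizes its counterpart with the views exchanged. Algorithm 1 solves these problems in turn, with errors $\xi$ and $\eta$. Here $\mathrm{GS}_{\mathbf H}$ is Gram–Schmidt in the inner product defined by $\mathbf H$.

---

**Algorithm 1** TALS-CCA [10]

Obtain $\mathbf\Phi_0\in\mathbb R^{d_x\times k}$ and $\mathbf\Psi_0\in\mathbb R^{d_y\times k}$ by applying $\mathrm{GS}_{\mathbf C_{xx}}$ and $\mathrm{GS}_{\mathbf C_{yy}}$ to standard Gaussian matrices. For $t=1,\dots,T$:

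1. Starting the solver at $\mathbf\Phi_{t-1}\mathbf\Phi_{t-1}^\top\mathbf C_{xy}\mathbf\Psi_{t-1}$, compute $\tilde{\mathbf\Phi}_t=\mathbf M\mathbf\Psi_{t-1}+\xi_{t-1}$. Set $\mathbf\Phi_t=\mathrm{GS}_{\mathbf C_{xx}}(\tilde{\mathbf\Phi}_t)$.
2. Starting the solver at $\mathbf\Psi_{t-1}\mathbf\Psi_{t-1}^\top\mathbf C_{xy}^\top\mathbf\Phi_t$, compute $\tilde{\mathbf\Psi}_t=\mathbf N\mathbf\Phi_t+\eta_t$. Set $\mathbf\Psi_t=\mathrm{GS}_{\mathbf C_{yy}}(\tilde{\mathbf\Psi}_t)$.

---

The starting points in [10] also contain the inverse Gram matrices of $\mathbf\Phi_{t-1}$ and $\mathbf\Psi_{t-1}$, both of which equal $\mathbf I$.

The largest principal angle is given by $\cos\theta_{\max}(\mathbf\Phi,\mathbf U)=\sigma_{\min}(\mathbf U^\top\mathbf C_{xx}\mathbf\Phi)$, and likewise in the other view. Let $\theta_t=\max\{\theta_{\max}(\mathbf\Phi_t,\mathbf U),\theta_{\max}(\mathbf\Psi_t,\mathbf V)\}$. Almost surely $\cos\theta_0>0$, since $\det(\mathbf U^\top\mathbf C_{xx}\mathbf G)$ and its counterpart are nonzero polynomials in the Gaussian matrix $\mathbf G$. Set

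$$\Delta=\sigma_k^2-\sigma_{k+1}^2,\qquad \gamma=1-\frac{\sigma_{k+1}}{\sigma_k},\qquad \tau_t=\Big(1-\frac\gamma2\Big)^t\tan\theta_0.$$

Let $d=\max\{d_x,d_y\}$ and $z=\mathrm{nnz}(\mathbf X)+\mathrm{nnz}(\mathbf Y)$, and let $\kappa$ be the larger of the condition numbers of $\mathbf C_{xx}$ and $\mathbf C_{yy}$. As in [10], multiplying a vector by a covariance matrix is charged $O(z)$. In complexity bounds, $\log$ means $\max\{1,\ln\}$.

**Theorem 1** *Suppose $\sigma_k>\sigma_{k+1}$, $\cos\theta_0>0$ and $0<\epsilon<1$. In iteration $t$ of TALS-CCA, let each least-squares problem be solved by*

$$m_t=\Big\lceil2\sqrt\kappa\,\ln\frac{6(1+\tau_{t-1})}{\gamma}\Big\rceil$$

*steps of Nesterov's accelerated gradient descent (AGD). Then $\mathbf\Phi_t^\top\mathbf C_{xx}\mathbf\Phi_t=\mathbf\Psi_t^\top\mathbf C_{yy}\mathbf\Psi_t=\mathbf I$ and $\tan\theta_t\le\tau_t$ for all $t$. Thus $\tan\theta_T\le\epsilon$ after $T=\lceil\frac2\gamma\ln\frac1{\epsilon\cos\theta_0}\rceil$ iterations, which take time*

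$$O\Big(\frac{kz\sqrt\kappa}{\gamma}\Big(\log\frac1{\cos\theta_0}\log\frac1{\gamma\cos\theta_0}+\log\frac1\epsilon\log\frac1\gamma\Big)+\frac{k^2d}{\gamma}\log\frac1{\epsilon\cos\theta_0}\Big).\tag{1}$$

*Apart from the running time, the conclusions hold for any solver that meets the tolerance assumed in the proof of [10], namely (with $\eta_0=\mathbf 0$)*

$$\max\{\|\mathbf C_{xx}^{1/2}\xi_t\|_F,\|\mathbf C_{yy}^{1/2}\eta_t\|_F\}\le\frac\Delta{12}\min\{\sin\theta_t,\cos\theta_t\}.\tag{2}$$

This contains [10, Theorem 1]. Indeed, $\Delta=\gamma\sigma_k(\sigma_k+\sigma_{k+1})$ gives $1/\gamma\le2\sigma_k^2/\Delta\le2\sigma_1/\Delta$. Hence $T=O(\frac{\sigma_k^2}{\Delta}\log\frac1{\epsilon\cos\theta_0})$, and (1) is at most

$$O\Big(\frac{k\sigma_k^2}{\Delta}z\kappa\Big(\log\frac1{\cos\theta_0}\log\frac{\sigma_1}{\Delta\cos\theta_0}+\log\frac1\epsilon\log\frac{\sigma_1}\Delta\Big)+\frac{k^2\sigma_k^2}{\Delta}d\log\frac1{\epsilon\cos\theta_0}\Big).$$

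These are the bounds stated there. The factor $\sqrt\kappa$ in place of $\kappa$ is already implicit in [10, Lemma 2].

## 4 Discussion

Two choices shorten the proof. Treating half an iteration at a time removes the normalization, because Gram–Schmidt preserves spans. Measuring each vector's error against its own signal removes the matrix norms, and with them the factors $k$ and $\sigma_1/\sigma_k$ in the inner accuracy. Beyond elementary linear algebra, the only outside result is the textbook rate of AGD, which [10] also uses.

Like the tolerance (2), the schedule $m_t$ depends on the gap and on an angle. It can, however, be fixed in advance. The convergence argument for AGD is unchanged if $\gamma$ is replaced by a positive lower bound and $\tan\theta_0$ by an upper bound. We make no claim about the separate local result for the momentum variant [10, Theorem 2], whose warm start is not the projection of its exact update.

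# Supplementary Material

**Notations** Lengths $\|\cdot\|$ and orthogonality refer to the inner product $\mathbf C_{xx}$ on $\mathbb R^{d_x}$ and $\mathbf C_{yy}$ on $\mathbb R^{d_y}$. The Euclidean norm is $\|\cdot\|_2$. In either space write $x=x_1+x_2$, where $x_1$ is the orthogonal projection of $x$ onto the canonical subspace, and define the cone

$$K_\tau=\{x:\|x_2\|\le\tau\|x_1\|\}.$$

For orthonormal $\mathbf\Phi$ and $x=\mathbf\Phi w$, we have $\|x\|=\|w\|_2$ and $\|x_1\|=\|\mathbf U^\top\mathbf C_{xx}\mathbf\Phi w\|_2$. So $\cos\theta_{\max}(\mathbf\Phi,\mathbf U)$ is the minimum of $\|x_1\|/\|x\|$ over nonzero $x\in\operatorname{span}\mathbf\Phi$, and

$$\tan\theta_{\max}(\mathbf\Phi,\mathbf U)\le\tau\iff\operatorname{span}\mathbf\Phi\subseteq K_\tau.$$

Since $\mathbf M=\mathbf C_{xx}^{-1/2}\mathbf C\,\mathbf C_{yy}^{1/2}$, the SVD of $\mathbf C$ gives

$$(\mathbf My)_i=\mathbf My_i\quad(i=1,2),\qquad\|\mathbf My_1\|\ge\sigma_k\|y_1\|,\qquad\|\mathbf My_2\|\le\sigma_{k+1}\|y_2\|.\tag{3}$$

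The same facts hold with the views exchanged and $\mathbf N$ in place of $\mathbf M$.

**Proof of Theorem 1** Put $\tau=\tau_{t-1}$, and suppose inductively that $\mathbf\Phi=\mathbf\Phi_{t-1}$ and $\mathbf\Psi=\mathbf\Psi_{t-1}$ are orthonormal with spans in $K_\tau$. This holds for $t=1$. Fix a nonzero $w\in\mathbb R^k$ and let

$$y=\mathbf\Psi w,\qquad x=\tilde{\mathbf\Phi}_tw,\qquad s=\|\mathbf My_1\|.$$

As $y$ is a nonzero vector of $K_\tau$, (3) gives $s>0$ and $\|\mathbf My_2\|\le(1-\gamma)\tau s$.

*The error.* The map $\phi\mapsto\phi_1$ is injective on $\operatorname{span}\mathbf\Phi\subseteq K_\tau$, so by dimension it maps onto $\operatorname{span}\mathbf U$. Choose $\phi\in\operatorname{span}\mathbf\Phi$ with $\phi_1=\mathbf My_1$. Then $\|\phi_2\|\le\tau s$. The solver starts at $\mathbf\Pi\mathbf M\mathbf\Psi$, where $\mathbf\Pi=\mathbf\Phi\mathbf\Phi^\top\mathbf C_{xx}$ is the orthogonal projection onto $\operatorname{span}\mathbf\Phi$. Its initial error on $w$ is therefore

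$$\|\mathbf\Pi\mathbf My-\mathbf My\|\le\|\phi-\mathbf My\|=\|\phi_2-\mathbf My_2\|\le2\tau s.$$

By Lemma 1 below, $m_t$ steps multiply this error by at most $\frac{\sqrt2\,\gamma}{6(1+\tau)}\le\frac\gamma{4(1+\tau)}$. Hence

$$\|x-\mathbf My\|\le\alpha s,\qquad\text{where }\ \alpha=\frac{\gamma\tau}{2(1+\tau)}<\frac12.\tag{4}$$

*The contraction.* By (4), $\|x_1\|\ge(1-\alpha)s>0$. Using (4) again, and the identity $\alpha=(\frac\gamma2-\alpha)\tau$,

$$\|x_2\|\le(1-\gamma)\tau s+\alpha s=\Big(1-\frac\gamma2-\alpha\Big)\tau s\le\Big(1-\frac\gamma2\Big)\tau\,\|x_1\|.\tag{5}$$

Since $w$ was arbitrary, $\tilde{\mathbf\Phi}_t$ has rank $k$ and its span lies in $K_{\tau_t}$. So $\mathbf\Phi_t$ is well defined and orthonormal, with the same span. Now $\mathbf\Phi_t$ and $\mathbf\Psi_{t-1}$ both have spans in $K_\tau$, and exchanging the views gives the same conclusion for $\mathbf\Psi_t$. This completes the induction. In particular,

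$$\tan\theta_T\le\tau_T\le e^{-\gamma T/2}/\cos\theta_0\le\epsilon.$$

*The running time.* Let $a=\log\frac1{\cos\theta_0}$, $b=\log\frac1\epsilon$ and $c=\log\frac1\gamma$, so that $T=O((a+b)/\gamma)$. Always $m_t=O(\sqrt\kappa\,(a+c))$. After $O(a/\gamma)$ iterations we have $\tau_{t-1}\le1$, and from then on $m_t=O(\sqrt\kappa\,c)$. Thus

$$\sum_{t=1}^Tm_t=O\Big(\frac{\sqrt\kappa}\gamma\big(a(a+c)+bc\big)\Big).$$

Each AGD step costs $O(kz)$. The warm starts cost $O(kz+k^2d)$ per iteration. So does Gram–Schmidt, if each finished column is stored together with its product by the covariance matrix. Adding these costs gives (1).

*Other solvers.* The contraction step used only $\operatorname{span}\mathbf\Psi\subseteq K_\tau$ and (4), so it suffices to derive (4) from (2). Take $\theta=\theta_{t-1}$, inductively less than $\pi/2$, and $\tau=\tan\theta$. Then $\|w\|_2=\|y\|\le s/(\sigma_k\cos\theta)$ and $\Delta\le2\gamma\sigma_k$, so

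$$\|\xi_{t-1}w\|\le\frac\Delta{12}\min\{\sin\theta,\cos\theta\}\|w\|_2\le\frac\gamma6\min\{\tau,1\}\,s\le\alpha s.$$

By (5), $\tan\theta_{\max}(\mathbf\Phi_t,\mathbf U)\le(1-\frac\gamma2)\tan\theta_{t-1}$.

The tolerance for $\eta_t$ is expressed through $\theta_t$. This angle is less than $\pi/2$, since otherwise (2) forces $\eta_t=\mathbf 0$, and (3) then gives $\theta_t=\theta_{\max}(\mathbf\Phi_t,\mathbf U)<\pi/2$. The same calculation with $\theta=\theta_t$ and the views exchanged therefore yields $\tan\theta_{\max}(\mathbf\Psi_t,\mathbf V)\le(1-\frac\gamma2)\tan\theta_t$. Hence the maximum defining $\theta_t$ is attained by $\mathbf\Phi_t$, and $\tan\theta_t\le(1-\frac\gamma2)\tan\theta_{t-1}$. $\square$

**Lemma 1** *Let $\mathbf H\in\{\mathbf C_{xx},\mathbf C_{yy}\}$ have extreme eigenvalues $\mu\le L$. Run AGD from $\mathbf W_0=\mathbf Z_0$ on a quadratic with gradient $\mathbf H(\mathbf Z-\mathbf Z^\star)$:*

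$$\mathbf Z_{j+1}=\mathbf W_j-\tfrac1L\mathbf H(\mathbf W_j-\mathbf Z^\star),\qquad\mathbf W_{j+1}=\mathbf Z_{j+1}+\tfrac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}(\mathbf Z_{j+1}-\mathbf Z_j).$$

*Then $\|(\mathbf Z_m-\mathbf Z^\star)w\|\le\sqrt2\,e^{-m/(2\sqrt\kappa)}\|(\mathbf Z_0-\mathbf Z^\star)w\|$ for every $w\in\mathbb R^k$.*

**Proof** For an $L$-smooth, $\mu$-strongly convex function $f$ with minimizer $v^\star$, the iterates of this scheme satisfy [7, Theorem 2.2.3 and scheme (2.2.11)]

$$f(v_m)-f(v^\star)\le\big(1-\sqrt{\mu/L}\big)^m\Big(f(v_0)-f(v^\star)+\frac\mu2\|v_0-v^\star\|_2^2\Big).$$

Multiplying the recursion on the right by $w$ shows that $v_j=\mathbf Z_jw$ are the AGD iterates for $f(v)=\frac12\|v-\mathbf Z^\star w\|^2$. Here $f(v^\star)=0$ and $\frac\mu2\|v_0-v^\star\|_2^2\le f(v_0)$. Since $L/\mu\le\kappa$, we obtain $f(v_m)\le2e^{-m/\sqrt\kappa}f(v_0)$, and taking square roots gives the claim. $\square$
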